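# LOCATING A MONOTONE INDEX FROM THE LEAST SQUARES DIRECTION AND THE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares finds the direction of a single-index regression when the regressors satisfy a linearity condition along the true direction. Since that direction is unknown, Li (1997) proposed measuring nonlinearity along the fitted one, and adjoining nonlinear directions until little nonlinearity is left. We determine, at the population level, what this procedure delivers. A vanishing measure guarantees, for every design, that no part of the regression function has been missed if and only if the link is monotone. For links with slopes in $[m,L]$, $0<m<L$, we find the exact worst-case bias in terms of the measure at the fitted direction. If all nonlinear directions are adjoined in each round, the worst-case sine of the angle between the true direction and the $j$th subspace is exactly $1/T_j((L+m)/(L-m))$, where $T_j$ is the Chebyshev polynomial. For $K$-subgaussian designs, a smoothed procedure brings this sine below $\varepsilon$, for all such links at once, in a dimension that is polynomial in $1/\varepsilon$ and independent of the number of regressors. The smallest possible dimension has logarithm of order $\sqrt{L/m}\,\log K\,\log(1/\varepsilon)$ when $L\ge 4m$, $\varepsilon\le 1/2$ and $\sqrt{L/m}\,\log(1/\varepsilon)\le K\le\varepsilon^{-1/8}$.

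*Key words and phrases.* Chebyshev polynomials, dimension reduction, linearity condition, monotone link, nonlinear confounding, regression diagnostics.

**1. Introduction.** We consider regressions of the form

$$E(y\mid\mathbf x)=g(\beta'\mathbf x),\tag{1.1}$$

where both the link $g$ and the $p$-vector $\beta$ are unknown. Let $\beta_{ls}$ be the population slope of the linear regression of $y$ on $\mathbf x$. It is proportional to $\beta$ [Brillinger (1983), Li and Duan (1989)] provided that

$$E(\mathbf x\mid\beta'\mathbf x)\ \text{is linear in}\ \beta'\mathbf x.\tag{1.2}$$

Li (1997) introduced a measure $\kappa_b\in[0,1]$ of the failure of this condition along a direction $b$, and bounded the bias of least squares in terms of $\kappa_\beta$.

Neither (1.2) nor $\kappa_\beta$ can be evaluated without knowing $\beta$. The diagnostic in Section 3.2 of Li's paper therefore uses $\kappa_{\beta_{ls}}$. If this is small, the fit is accepted. If not, the most nonlinear direction is adjoined, the measure is computed along the resulting plane, and so on.

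The theory thus concerns one direction and the diagnostic another, and they differ precisely when a diagnostic is needed. Can the procedure stop at the wrong subspace? If it cannot, how fast does it approach $\beta$, and how many directions does it need? The response enters the procedure only through $\beta_{ls}$. So we are also asking how much this one vector reveals about $\beta$ when the design, that is, the distribution of $\mathbf x$, is known and the link is not.

1.1. *A bivariate illustration.* The answer depends on the shape of the link.

EXAMPLE 1.1a. Let $x_1$ and $e$ be independent standard normal variables, let $x_2=x_1^2+e$, and let $E(y\mid\mathbf x)=x_1^2$. The true direction is $(1,0)'$, but $\beta_{ls}=(0,2/3)'$. By symmetry $E(x_1\mid x_2)=0$, so $\kappa_{\beta_{ls}}=0$. The check is passed by an index that is uncorrelated with the true one.

EXAMPLE 1.1b. Keep the design and let $E(y\mid\mathbf x)=\exp(x_1)$. Least squares is again biased, since $\beta_{ls}$ is proportional to $(3,1)'$. This time the check must raise an alarm, by Theorem 2.1 below.

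1.2. *Higher dimensions.* We assume throughout that $y$ and $\mathbf x$ have finite second moments and that $\mathbf x$ has a nonsingular covariance matrix. Unless stated otherwise, we standardize so that

$$E\mathbf x=0,\qquad \operatorname{cov}(\mathbf x)=I,\qquad|\beta|=1.$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. For a subspace $S$, let $\mathbf x_S$ be the orthogonal projection of $\mathbf x$ on $S$, and put

$$\Sigma_S=\operatorname{cov}\{E(\mathbf x\mid\mathbf x_S)-\mathbf x_S\},\qquad\kappa_S=\lambda_{\max}(\Sigma_S).$$

This is Li's measure, extended to subspaces as in his Remark 2.5. The matrix $\Sigma_S$ annihilates $S$, and

$$v'\Sigma_Sv=\|E(v'\mathbf x\mid\mathbf x_S)\|^2\qquad\text{for }v\perp S.\tag{1.3}$$

Let $\theta(\beta,S)$ be the angle between $\beta$ and $S$. Its cosine is the multiple correlation between $\beta'\mathbf x$ and $\mathbf x_S$. For $0\le m<L$, let $\mathcal M(m,L)$ be the class of links with

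$$m(t-s)\le g(t)-g(s)\le L(t-s)\qquad\text{for all }s<t.$$

No further smoothness is required.

1.3. *Section outlines.* Section 2 shows that the phenomenon of Example 1.1a is possible for every nonmonotone link and for no monotone one. In particular, for a strictly monotone link, $\kappa_{\beta_{ls}}=0$ is equivalent to $\kappa_\beta=0$.

Section 3 gives the exact worst-case angle between $\beta$ and a subspace $S$ containing $\beta_{ls}$, in terms of $\kappa_S$ and $L/m<\infty$. This justifies stopping when $\kappa_S$ is small.

Section 4 gives the exact worst-case error after each round of enlargement, both for the direction and for the regression function.

Section 5 counts directions instead of rounds. For every subgaussian design and $L/m<\infty$, polynomially many directions in $1/\varepsilon$ suffice for accuracy $\varepsilon$, whatever $p$ may be. In the range of parameters given in the abstract, the exponent is the best possible up to an absolute constant, among all methods that use only the design and $\beta_{ls}$.

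Section 6 concludes. The theorems are proved in the Appendix.

1.4. *Background.* The bias bounds of Duan and Li (1991) and Li (1997) involve nonlinearity along the true direction. So does the consistency of linear least squares for monotone links in Balabdaoui, Durot and Jankowski (2019). Hall and Li (1993) and Steinberger and Leeb (2018) show, under conditions on the design, that (1.2) nearly holds for most directions. This does not settle whether it holds for the direction at hand.

For a monotone link, the model can be estimated without (1.2) by returning to the responses repeatedly. Examples are the Isotron algorithm [Kalai and Sastry (2009), Kakade, Kalai, Kanade and Shamir (2011)] and the score method of Balabdaoui, Groeneboom and Hendrickx (2019). Hu, Tian and Yang (2024) use $O(\varepsilon^{-2})$ Isotron iterates to build a multi-index predictor that is competitive for all monotone Lipschitz links. Our problem is different, since the subspaces here are chosen with no information on $y$ beyond $\beta_{ls}$.

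Several tools are borrowed. The sign argument in Section 2 goes back to Chow (1961). A conditional version identifies the zero of the score in the monotone single-index model; see Balabdaoui and Groeneboom (2020). The reflection in Lemma A.2 is that of the Peaceman–Rachford iteration [Lions and Mercier (1979)], whose contraction factor with a fixed step appears in Eyre and Milton (1999) and Giselsson and Boyd (2017). The matrices in Section A.5 come from lower bounds for conjugate gradients and other first-order methods [Greenbaum (1979), Nesterov (2004)]. Section A.6 conditions on noisy linear observations, as El Alaoui and Montanari (2022) do, and bounds a conditional mean by mutual information, as Russo and Zou (2016) do.

**2. The linearity condition at the fitted direction.** We first describe where the procedure ends.

DEFINITION 2.1. A subspace $S$ is *unconfounded* if $\kappa_S=0$. The *enlargement* $S^+$ is the span of $S$ and the eigenvectors of $\Sigma_S$ with nonzero eigenvalues.

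LEMMA 2.1. *Repeated enlargement of $S$ ends at the smallest unconfounded subspace containing $S$.*

This is essentially Li's Remark 2.4. Let $F\supset S$ be unconfounded and let $v\perp F$. Then $E(v'\mathbf x\mid\mathbf x_F)=0$, hence $E(v'\mathbf x\mid\mathbf x_S)=0$, and $v\perp S^+$ by (1.3). Thus $S^+\subset F$, and the enlargements never leave $F$. They stop growing exactly when $\Sigma_S=0$. □

We call the final subspace the *closure* of $S$. Adjoining one eigenvector at a time leads to the same place.

THEOREM 2.1. (a) *Let $g$ be monotone, and let $F$ be an unconfounded subspace containing $\beta_{ls}$. Then $E(y\mid\mathbf x)=g(\beta'\mathbf x_F)$ almost surely. If $g$ is strictly monotone, then $\beta\in F$, and the lines spanned by $\beta$ and $\beta_{ls}$ have the same closure.*

(b) *Let $g$ be any function that is not monotone. There is a finitely supported, unstandardized design $(U,V)$ with nonsingular covariance such that, for $y=g(U+V)$, the least squares slope is a nonzero multiple of $(1,0)'$ and $E(V\mid U)=0$, but $y$ is not a function of $U$.*

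For a strictly monotone link, then, the hypothesis (1.2) may be checked at $\beta_{ls}$. If the check fails, the procedure ends at the subspace it would have reached from $\beta$ itself.

REMARK 2.1. Other estimates can serve as starting points. Suppose that $b$ solves $E\{\mathbf x\,\Psi(b'\mathbf x,\beta'\mathbf x)\}=0$, where $\Psi(b'\mathbf x,\beta'\mathbf x)$ is square integrable and $\Psi$ is strictly increasing in its second argument. The proof of part (a) puts $\beta$ in every unconfounded subspace containing $b$. For a canonical generalized linear model with working mean $\mu$ and intercept $a$, take $\Psi(u,t)=g(t)-\mu(a+u)$.

**3. A bias bound from the fitted measure.** In practice $\kappa_S$ is small but not zero. The next result applies however $S$ was obtained.

THEOREM 3.1. *Let $0<m<L$ and $g\in\mathcal M(m,L)$. Every subspace $S$ containing $\beta_{ls}$ satisfies*

$$\tan^2\theta(\beta,S)\le\frac{(L-m)^2\,\kappa_S}{4m\{m+(L-m)\kappa_S\}}.\tag{3.1}$$

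*The bound is sharp. For each $\kappa\in(0,1]$, the supremum of the left side over bivariate models with $g\in\mathcal M(m,L)$, $S=\operatorname{span}(\beta_{ls})$ and $\kappa_S\le\kappa$ equals the right side evaluated at $\kappa$.*

For example, suppose that the slope of the link varies by a factor of at most 4 and that $\kappa_{\beta_{ls}}=0.01$. Then the squared correlation between the fitted and true indices exceeds $0.97$, whatever the value of $\kappa_\beta$. At $\kappa_S=1$, (3.1) becomes the Kantorovich bound $\sin\theta\le(L-m)/(L+m)$.

REMARK 3.1. An error in $\beta_{ls}$ is easy to allow for. When $m>0$, the map $w\mapsto E\{\mathbf x\,g(w'\mathbf x)\}$ is the gradient of an $m$-strongly convex function. It is therefore a bijection of $R^p$ with a $(1/m)$-Lipschitz inverse. Any nonzero estimate $\hat b$ is thus the exact least squares slope for an index within $|\hat b-\beta_{ls}|/m$ of $\beta$. Our bounds on angles depend on $m$ and $L$ only through $L/m$, so they apply to that index as well. Starting from $\hat b$ adds at most $|\hat b-\beta_{ls}|/m$ to each bound on $\sin\theta$.

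**4. The speed of enlargement.** Define

$$S_1=\operatorname{span}(\beta_{ls}),\qquad S_{j+1}=S_j^+.\tag{4.1}$$

When each $\Sigma_{S_j}$ has at most one nonzero eigenvalue, this is Li's procedure. Let $T_j$ and $W_j$ be the Chebyshev polynomials of the first and fourth kinds,

$$T_j(\cos t)=\cos jt,\qquad W_j(\cos t)=\frac{\sin(j+\frac12)t}{\sin\frac12t},$$

and put

$$z=\frac{L+m}{L-m},\qquad\rho=\frac{\sqrt L-\sqrt m}{\sqrt L+\sqrt m}.$$

THEOREM 4.1. *Let $0\le m<L$ and $g\in\mathcal M(m,L)$. For every design and every $j\ge1$, the subspaces* (4.1) *satisfy*

$$\sin\theta(\beta,S_j)\le\frac1{T_j(z)}=\frac{2\rho^j}{1+\rho^{2j}},\tag{4.2}$$

$$\|E(y\mid\mathbf x)-E(y\mid\mathbf x_{S_j})\|\le\frac L{W_j(z)}.\tag{4.3}$$

*For each $j$, each bound equals the supremum of its left side over all such models. This remains true if $p=j+1$ and every $\Sigma_{S_i}$ is required to have rank at most one.*

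For $L=4m$, the first three values of (4.2) are about $0.60$, $0.22$ and $0.074$. For a link that is only increasing and Lipschitz, such as the logistic function, (4.3) gives the sharp bound $L/(2j+1)$.

The reason for convergence is that $S^+$ contains $E\{\mathbf x\,h(\mathbf x_S)\}$ for every square integrable $h$. If $g$ were known, one could solve $E\{\mathbf x\,g(w'\mathbf x)\}=\beta_{ls}$ for $w$ by an iteration that forms such moments. The enlargements contain the iterates for all links at once. General results on gradient methods would not give (4.2), since their best worst-case factor per step is $1-\sqrt{m/L}$ [Drori and Taylor (2022)], which exceeds $\rho$ when $m>0$. The gain comes from allowing $h$ to be an arbitrary function of $\mathbf x_S$.

Small eigenvalues can be ignored, at a cost that does not grow with $j$.

THEOREM 4.2. *Let $0<m<L$, $g\in\mathcal M(m,L)$ and $\delta\ge0$. Let $S_1\subset S_2\subset\cdots$ be subspaces such that $\beta_{ls}\in S_1$ and $S_{j+1}$ contains every eigenvector of $\Sigma_{S_j}$ with eigenvalue greater than $\delta$. Then*

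$$\sin\theta(\beta,S_j)\le\frac1{T_j(z)}+\frac{L-m}m\sqrt\delta.$$

REMARK 4.1. Our extremal designs are discrete, but this is not essential. For $m>0$, the bounds (3.1) and (4.2) remain sharp among designs with smooth positive densities; see Section A.5.

**5. The number of directions needed.** Few rounds need not mean few directions. For a discrete design, $\beta_{ls}'\mathbf x$ may determine $\mathbf x$, in which case $S_2=R^p$. We now ask whether a small subspace exists nonetheless.

Let $0<m<L$ and $r=\sqrt{L/m}$. Given a design and a unit vector $b$, call a unit vector $\beta$ *compatible with $b$* if $E\{\mathbf x\,g(\beta'\mathbf x)\}$ is a positive multiple of $b$ for some $g\in\mathcal M(m,L)$. This notion depends on $m$ and $L$ only through $r$. A standardized design is *$K$-subgaussian*, $K\ge1$, if

$$E\exp(w'\mathbf x)\le\exp(K^2|w|^2/2)\qquad\text{for all }w.$$

DEFINITION 5.1. Let $d(\varepsilon,K,r)$ be the smallest $d$ with the following property. For every $p$, every $K$-subgaussian design in $R^p$ and every unit vector $b$, some subspace $S$ of dimension at most $d$ satisfies $\sin\theta(\beta,S)\le\varepsilon$ for all $\beta$ compatible with $b$.

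5.1. *A smoothed enlargement.* We blur each projection with noise, which plays the role of slicing, and sharpen it in later rounds. Put $R=1+r$ and $\tau=1/(4R)$. Start from $A_0=0$ and $M_0=bb'$, and repeat the following steps for $j=1,2,\ldots$.

1. Set $A_j=\tau^{-2}(A_{j-1}+M_{j-1})$.
2. Set $\mathbf u_j=A_j^{1/2}\mathbf x+\gamma_j$, where the $\gamma_j$ are standard normal vectors, independent of each other and of $\mathbf x$.
3. Form the inverse regression matrix $M_j=\operatorname{cov}\{E(\mathbf x\mid\mathbf u_1,\ldots,\mathbf u_j)\}$.

After $N$ rounds, let $S$ be the span of the eigenvectors of $A_N$ with eigenvalues greater than 1. The matrices are nonrandom, so $S$ depends only on the design, $b$, $r$ and $N$.

THEOREM 5.1. *For a $K$-subgaussian design, this subspace has dimension at most $(48K^2R^2)^N$, and every $\beta$ compatible with $b$ satisfies $\sin\theta(\beta,S)\le\sqrt2\,R\,e^{-N/R}$. Hence, for $0<\varepsilon<1$,*

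$$d(\varepsilon,K,r)\le(48K^2R^2)^{\lceil R\log(\sqrt2R/\varepsilon)\rceil}.\tag{5.1}$$

For fixed $K$ and $r$ the bound is polynomial in $1/\varepsilon$. By comparison, an $\varepsilon$-net of the links on a bounded interval already has size exponential in $1/\varepsilon$.

5.2. *A lower bound.* The exponent in (5.1) is large when $r$ is large. This cannot be avoided in general. The regressors can be arranged in a tree, so that the link selects a branch along which $\beta$ extends while $\beta_{ls}$ stays the same.

THEOREM 5.2. *Let $N\ge1$, let $B\ge2$ be a power of 2, and put $n=NB+1$. There are a $\sqrt n$-subgaussian design and a unit vector $b$ with the following property. For every subspace $S$ of dimension at most $(B-1)^N/2$, some $\beta$ compatible with $b$ satisfies*

$$\sin\theta(\beta,S)\ge\frac{\rho^N}{4n^{3/2}}.$$

COROLLARY 5.1. *If $r\ge2$, $0<\varepsilon\le1/2$ and $r\log(1/\varepsilon)\le K\le\varepsilon^{-1/8}$, then*

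$$\frac16\le\frac{\log d(\varepsilon,K,r)}{r\,\log K\,\log(1/\varepsilon)}\le8.$$

**6. Conclusion.** Our findings on Li's diagnostic are as follows.

1. Validity. A vanishing $\kappa$ measure at a subspace containing $\beta_{ls}$ shows that the regression function has been captured, provided the link is monotone. No other link has this property for all designs.
2. Stopping. When $L/m$ is bounded, a small measure certifies a small angle, with the sharp bound (3.1).
3. Speed. For links in $\mathcal M(m,L)$, full enlargement has exactly the Chebyshev worst-case errors (4.2) and (4.3).
4. Dimension. For subgaussian designs and bounded $L/m$, the least squares direction confines $\beta$, up to a small angle, to a subspace whose dimension does not depend on $p$.

Some questions remain open. We have treated the design as known and have not studied the estimation of $\Sigma_S$ or $M_j$. We give no rate for the procedure that adjoins only the top eigenvector when several eigenvalues are large. Finally, Corollary 5.1 requires $K$ to grow at least logarithmically in $1/\varepsilon$, and we do not know the best exponent for fixed $K$.

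## APPENDIX

**A.1. Proof of Theorem 2.1.** (a) We may assume that $g$ is nondecreasing. Put $U=\beta'\mathbf x_F$ and $V=\beta'\mathbf x-U$. Then $V=v'\mathbf x$ with $v\perp F$, so that

$$E(V\mid\mathbf x_F)=0,\qquad E\{Vg(U+V)\}=v'\beta_{ls}=0.$$

The variable $D=V\{g(U+V)-g(U)\}$ is nonnegative. For each $c>0$, the first identity gives

$$E\{D\,1(|g(U)|\le c)\}=E\{Vg(U+V)\,1(|g(U)|\le c)\}.$$

Letting $c\to\infty$ shows that $ED=0$. Hence $g(U+V)=g(U)$ almost surely. If $g$ is strictly increasing, then $V=0$, that is, $\beta\in F$. In this case $\beta_{ls}\neq0$, because $\beta'\beta_{ls}=\operatorname{cov}\{\beta'\mathbf x,g(\beta'\mathbf x)\}>0$.

Conversely, let $F$ be unconfounded and contain $\beta$. For $v\perp F$,

$$v'\beta_{ls}=E\{E(v'\mathbf x\mid\mathbf x_F)\,g(\beta'\mathbf x)\}=0,$$

so $\beta_{ls}\in F$. The two vectors therefore lie in the same unconfounded subspaces.

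(b) Choose $s_1<t_1$ and $s_2<t_2$ with $g(s_1)<g(t_1)$ and $g(s_2)>g(t_2)$. Under the law $\nu_i$, let $U=(s_i+t_i)/2$ and let $V=\pm(t_i-s_i)/2$ with equal probabilities. Then $E(Vy)$ is positive under $\nu_1$ and negative under $\nu_2$. It vanishes under some mixture $\nu$ with positive weights.

Under $\nu_0$, let $V=0$ and let $U$ be uniform on $\{s_1,t_1\}$. Take the design $(1-\alpha)\nu_0+\alpha\nu$. It satisfies $E(V\mid U)=0$ and $E(Vy)=0$, and $\operatorname{cov}(U,y)>0$ for small $\alpha>0$. The variables $U$ and $V$ are uncorrelated and have positive variances, so the slope is as claimed. Finally, $y$ takes at least two values when $U=(s_1+t_1)/2$. □

**A.2. Two lemmas.** From now on $g\in\mathcal M(m,L)$, and

$$\xi=\beta'\mathbf x,\qquad\eta=g(\xi)-Eg(\xi).$$

Thus $E(\mathbf x\xi)=\beta$ and $E(\mathbf x\eta)=\beta_{ls}$. For a $\sigma$-field $\mathcal G$, write

$$\|Z\|_{\mathcal G}=\|Z-E(Z\mid\mathcal G)\|.$$

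This seminorm is at most $\|Z\|$ and vanishes on $\mathcal G$-measurable variables. We write $\|Z\|_S$ when $\mathcal G$ is generated by $\mathbf x_S$.

LEMMA A.1. *If $|a+cs|\le\lambda|\tilde a+\tilde cs|$ for all $s\in[m,L]$, then $\|a\xi+c\eta\|_{\mathcal G}\le\lambda\|\tilde a\xi+\tilde c\eta\|_{\mathcal G}$ for every $\mathcal G$.*

Indeed, let $\xi_1,\xi_2$ be conditionally independent copies of $\xi$ given $\mathcal G$. Then $g(\xi_1)-g(\xi_2)=s(\xi_1-\xi_2)$ for a random $s\in[m,L]$, and

$$2\|a\xi+c\eta\|_{\mathcal G}^2=E\{(a+cs)^2(\xi_1-\xi_2)^2\}.\qquad\square$$

Taking $\mathcal G$ trivial gives the same comparison for $\|\cdot\|$.

LEMMA A.2. *Let $\psi=a\xi+c\eta$, $\chi=a\xi-c\eta$, $\bar\chi=E(\chi\mid\mathcal G)$ and $w=c\beta_{ls}+E(\mathbf x\bar\chi)$. Then*

$$\|\psi+\bar\chi-2w'\mathbf x\|=\|\chi\|_{\mathcal G},\qquad|a\beta-w|\le\|\chi\|_{\mathcal G}.$$

To see this, let $PZ=E(\mathbf xZ)'\mathbf x$ be the orthogonal projection of $L^2$ on the linear functions of $\mathbf x$. Direct calculation gives

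$$P(\chi-\bar\chi)=(a\beta-w)'\mathbf x,\qquad(2P-I)(\chi-\bar\chi)=\psi+\bar\chi-2w'\mathbf x.$$

Since $P$ is a contraction and $2P-I$ is an isometry, the lemma follows. □

**A.3. Proof of (3.1).** Put $s=\sin\theta(\beta,S)$, and assume that $s>0$. The variable $V=\xi-\beta'\mathbf x_S$ has norm $s$. Write $V=k+e$ with $k=E(V\mid\mathbf x_S)$. By (1.3), there is a $c\le\kappa_S$ with

$$\|k\|=s\sqrt c,\qquad\|e\|=\|\xi\|_S=s\sqrt{1-c}.$$

Let $Z=z\xi-2\eta/(L-m)$. Since $|z-2u/(L-m)|\le1$ for $u\in[m,L]$, Lemma A.1 gives

$$\|Z\|\le1,\qquad t:=\|Z\|_S\le s\sqrt{1-c}.$$

In particular $\|E(Z\mid\mathbf x_S)\|\le\sqrt{1-t^2}$. Because $\beta_{ls}\in S$, we have $E(V\eta)=0$, and so

$$zs^2=E(VZ)=E(kZ)+E(eZ)\le s\left\{\sqrt c\sqrt{1-t^2}+t\sqrt{1-c}\right\}.$$

The expression in braces is nondecreasing for $0\le t\le\sqrt{1-c}$, so we may replace $t$ by $s\sqrt{1-c}$. With $q=z-1=2m/(L-m)$, this yields

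$$(q+c)s\le\sqrt c\,\sqrt{1-(1-c)s^2}.$$

Squaring and rearranging gives $s^2q(q+2c)\le c(1-s^2)$. Thus $\tan^2\theta\le c/\{q(q+2c)\}$. The right side increases with $c$, and at $c=\kappa_S$ it equals the right side of (3.1). □

**A.4. Proof of (4.2), (4.3) and Theorem 4.2.** Let the $S_j$ be as in Theorem 4.2, with $m=0$ also allowed, and put $S_0=\{0\}$. The sequence (4.1) corresponds to $\delta=0$. Define $a_0=1$, $c_0=0$ and

$$a_{j+1}=za_j+\frac{2Lm}{L-m}c_j,\qquad c_{j+1}=\frac2{L-m}a_j+zc_j.$$

If $m>0$, write $z=\cosh\phi$ with $\phi>0$, so that $e^{-\phi}=\rho$. Then $a_j=\cosh j\phi$ and $c_j=\sinh(j\phi)/\sqrt{Lm}$. If $m=0$, then $a_j=1$ and $c_j=2j/L$. In both cases, using $\coth(\phi/2)=\sqrt{L/m}$ in the first,

$$a_j=T_j(z),\qquad a_j+Lc_j=W_j(z),\qquad a_{j+1}-a_j=(z-1)W_j(z).\tag{A.4.1}$$

The recursion also gives

$$a_{j+1}-mc_{j+1}=a_j+mc_j,\qquad a_{j+1}-Lc_{j+1}=-(a_j+Lc_j).$$

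By convexity, $|a_{j+1}-sc_{j+1}|\le a_j+sc_j$ for all $s\in[m,L]$.

Put $\psi_j=a_j\xi+c_j\eta$, $\chi_j=a_j\xi-c_j\eta$ and $D_j=\|\psi_j\|_{S_j}$, so that $D_0=1$. Lemma A.1 gives

$$\|\chi_{j+1}\|_{S_j}\le D_j,\qquad\|\chi_{j+1}\|\le W_j(z).$$

Let $\bar\chi=E(\chi_{j+1}\mid\mathbf x_{S_j})$ and $w=c_{j+1}\beta_{ls}+E(\mathbf x\bar\chi)$. For a unit vector $v\perp S_{j+1}$, (1.3) gives

$$|v'w|=|E\{E(v'\mathbf x\mid\mathbf x_{S_j})\bar\chi\}|\le\sqrt\delta\,W_j(z).$$

So $w$ is within distance $\sqrt\delta\,W_j(z)$ of $S_{j+1}$. Since $\bar\chi$ is a function of $\mathbf x_{S_{j+1}}$, the two parts of Lemma A.2 yield

$$D_{j+1}\le D_j+2\sqrt\delta\,W_j(z),\qquad a_{j+1}\sin\theta(\beta,S_{j+1})\le D_j+\sqrt\delta\,W_j(z).$$

Consequently

$$T_j(z)\sin\theta(\beta,S_j)\le1+2\sqrt\delta\sum_{i<j}W_i(z).$$

For $\delta=0$ this is (4.2). For $m>0$, the sum equals $\{T_j(z)-1\}/(z-1)$ by (A.4.1), which proves Theorem 4.2.

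Finally, $D_j\le1$ when $\delta=0$. Since $s/(a_j+sc_j)\le L/W_j(z)$ on $[m,L]$, Lemma A.1 gives $\|\eta\|_{S_j}\le L/W_j(z)$. This is (4.3). □

**A.5. Sharpness in Theorems 3.1 and 4.1.** *A family of designs.* Fix $0<\alpha<1/2$ and put

$$\tilde m=m+\alpha(L-m),\qquad\tilde L=L-\alpha(L-m),\qquad\tilde z=\frac{\tilde L+\tilde m}{\tilde L-\tilde m}>1.$$

Suppose we are given a unit vector $\beta$, vectors $v_1,\ldots,v_n$ with $\sum v_iv_i'=I$, and labels $d_i\in\{\tilde m,\tilde L\}$. Change the signs of the $v_i$ so that $\beta'v_i\ge0$ when $d_i=\tilde L$ and $\beta'v_i\le0$ when $d_i=\tilde m$.

Let $\iota$ be uniform on $\{1,\ldots,n\}$. Independently, let $\zeta$ equal $\sqrt{(1-\alpha)/\alpha}$ with probability $\alpha$ and $-\sqrt{\alpha/(1-\alpha)}$ otherwise. Define

$$\mathbf x=\sqrt n\,\zeta v_\iota,\qquad g(u)=\max(mu,Lu).$$

The design is standardized and $g\in\mathcal M(m,L)$. Given $\iota=i$, the index $\xi$ either vanishes or takes two values, between which $g$ has secant slope $d_i$. Hence

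$$\beta_{ls}=H\beta,\qquad H=\sum_id_iv_iv_i'.\tag{A.5.1}$$

For a subspace $S$, let $\mathcal G$ be generated by $\iota$ and $\zeta1(v_\iota\not\perp S)$. Then $\mathbf x_S$ is $\mathcal G$-measurable, and

$$E(\mathbf x\mid\mathcal G)=\mathbf x\,1(v_\iota\not\perp S),\qquad\|\eta\|_S^2\ge\|\eta\|_{\mathcal G}^2=\sum_{v_i\perp S}d_i^2(\beta'v_i)^2.\tag{A.5.2}$$

*Theorem 3.1.* Put $q=\tilde z-1$ and $\lambda=1+q/\kappa$. Define $\theta\in(0,\pi/2)$ by

$$\cot^2\theta=\kappa(\lambda^2-1)=q(q+2\kappa)/\kappa.$$

Let $\beta=(\cos\theta,\sin\theta)'$ and $h_\pm=\{\kappa(\lambda\pm1)/(2\lambda)\}^{1/2}$. Take

$$v_1=\begin{pmatrix}0\\ \sqrt{1-\kappa}\end{pmatrix},\qquad v_2=h_+\begin{pmatrix}(\lambda-1)\tan\theta\\ 1\end{pmatrix},\qquad v_3=h_-\begin{pmatrix}-(\lambda+1)\tan\theta\\ 1\end{pmatrix},$$

with labels $\tilde m,\tilde m,\tilde L$. One checks that $\sum v_iv_i'=I$, and that $H$ is a positive multiple of $\tilde zI-v_1v_1'-v_2v_2'+v_3v_3'$. The second coordinate of $H\beta$ is therefore a multiple of

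$$\tilde z-(1-\kappa)-\lambda(h_+^2+h_-^2)=q+\kappa-\lambda\kappa=0.$$

Thus $\beta_{ls}$ spans the first axis and makes the angle $\theta$ with $\beta$. By (A.5.2), $\kappa_{\beta_{ls}}\le h_+^2+h_-^2=\kappa$. As $\alpha\to0$, $\tan^2\theta$ tends to the claimed value.

*Theorem 4.1.* Fix $j$. For $i=0,\ldots,j$, make the following choices.

- For (4.2), take $Q=T_j$, $\omega(t)=1$ and $t_i=\cos(i\pi/j)$.
- For (4.3), take $Q=W_j$, $\omega(t)=\sqrt{(1-t)/2}$ and $t_i=\cos\{(2i+1)\pi/(2j+1)\}$.

In both cases $\omega(t_i)Q(t_i)=(-1)^i$. Let $l_i$ be the Lagrange polynomials for these nodes. The sign of $l_i(\tilde z)$ is $(-1)^i$, so

$$\beta_i^2=\frac{|l_i(\tilde z)|}{\omega(t_i)Q(\tilde z)}$$

defines a unit vector $\beta\in R^{j+1}$ with nonzero coordinates. Put

$$J=\operatorname{diag}(t_0,\ldots,t_j),\qquad H=\tfrac12(\tilde L-\tilde m)(\tilde zI-J),\qquad F_k=\operatorname{span}(H\beta,\ldots,H^k\beta).$$

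For $w\in F_j$ we have $\beta-w=f(J)\beta$, where $f$ is a polynomial of degree at most $j$ with $f(\tilde z)=1$. Interpolation and the Cauchy–Schwarz inequality give

$$1\le\sum_i|l_i(\tilde z)f(t_i)|=Q(\tilde z)\sum_i\beta_i^2\,\omega(t_i)|f(t_i)|\le Q(\tilde z)\,|\omega(J)(\beta-w)|.\tag{A.5.3}$$

We now realize $H$ by a design. Its eigenvalues are distinct and nonzero, so $\dim F_k=k$ for $k\le j+1$. Choose an orthonormal basis with $F_k=\operatorname{span}(e_1,\ldots,e_k)$. In this basis $J$ is tridiagonal, with nonzero entries next to the diagonal. The matrices $(I\mp J)/2$ are nonnegative definite, and Cholesky factorization gives

$$\tfrac12(I-J)=\sum_{k=1}^{j+1}v_kv_k',\qquad\tfrac12(I+J)=\sum_{k=1}^{j+1}\bar v_k\bar v_k',$$

where $v_k,\bar v_k\in\operatorname{span}(e_k,e_{k+1})$ and $e_{j+2}=0$. Label the $v_k$ by $\tilde L$ and the $\bar v_k$ by $\tilde m$. The matrix in (A.5.1) is then our $H$, so $S_1=F_1$.

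Any of these vectors that is not orthogonal to $F_k$ lies in $F_{k+1}$. By (A.5.2), $F_k^+\subset F_{k+1}$. Inductively, each $S_i$ is one of $F_1,\ldots,F_i$, and $\Sigma_{S_i}$ has rank at most one.

In the first case, (A.5.3) gives $\sin\theta(\beta,S_j)\ge1/T_j(\tilde z)$.

In the second case, note that $v_k'e_k\neq0$ for $k\le j$, because the $(k,k+1)$ entry of $J$ is nonzero. So some $w\in F_j$ satisfies $v_k'(\beta-w)=0$ for all $k\le j$. For this $w$,

$$|\omega(J)(\beta-w)|^2=\sum_k\{v_k'(\beta-w)\}^2=(v_{j+1}'\beta)^2.$$

Since $v_{j+1}\perp S_j$, (A.5.2) and (A.5.3) give $\|\eta\|_{S_j}\ge\tilde L/W_j(\tilde z)$. Letting $\alpha\to0$ completes the proof in both cases.

*Smooth designs.* Let $m>0$, and replace $\mathbf x$ by $\mathbf x^\sigma=\sqrt{1-\sigma^2}\,\mathbf x+\sigma\gamma$, with $\gamma$ an independent standard normal vector. Conditioning first on $(\mathbf x_S,\gamma_S)$ shows that the quantity (1.3) does not increase. So the bound on $\kappa$ and the inclusions $F_k^+\subset F_{k+1}$ persist. By Remark 3.1, some index $\beta^\sigma$ produces the original $\beta_{ls}$ under the new design, and

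$$m|\beta^\sigma-\beta|\le|E\{\mathbf x^\sigma g(\beta'\mathbf x^\sigma)\}-\beta_{ls}|\to0\qquad\text{as }\sigma\to0.$$

Since $g$ is positively homogeneous, normalizing $\beta^\sigma$ leaves the least squares direction unchanged. This proves Remark 4.1. □

**A.6. Proof of Theorem 5.1.** Let $\mathcal G_j$ be generated by $\mathbf u_1,\ldots,\mathbf u_j$, with $\mathcal G_0$ trivial.

*Dimension.* Let $\mu=E(\mathbf x\mid\mathcal G_j)$, and let $D$ be the relative entropy of the conditional law of $\mathbf x$ given $\mathcal G_j$ with respect to its marginal law. The variational formula for relative entropy gives $w'\mu\le D+K^2|w|^2/2$ for all $w$. Hence $|\mu|^2\le2K^2D$.

The expectation $ED$ is the mutual information between $\mathbf x$ and $(\mathbf u_1,\ldots,\mathbf u_j)$. It is at most the mean relative entropy of the law of $(\mathbf u_1,\ldots,\mathbf u_j)$ given $\mathbf x$ with respect to the standard normal law, which equals $\frac12\sum_{i\le j}\operatorname{tr}A_i$. Since $\operatorname{tr}A_{i+1}\ge2\operatorname{tr}A_i$, we obtain for $j\ge1$

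$$\operatorname{tr}M_j=E|\mu|^2\le K^2\sum_{i\le j}\operatorname{tr}A_i\le2K^2\operatorname{tr}A_j.$$

Therefore $\operatorname{tr}A_{j+1}\le3K^2\tau^{-2}\operatorname{tr}A_j$. As $\operatorname{tr}A_1=\tau^{-2}=16R^2$,

$$\dim S\le\operatorname{tr}A_N\le(48K^2R^2)^N.$$

*Accuracy.* Define the norms $|w|_j=\{w'(I+A_j)^{-1}w\}^{1/2}\le|w|$. The best linear predictor of $\mathbf x$ from $\mathbf u_j$ has error covariance $(I+A_j)^{-1}$, so

$$\|w'\mathbf x\|_{\mathcal G_j}\le|w|_j.\tag{A.6.1}$$

Let $1\le k<j$ and let $Z$ be $\mathcal G_k$-measurable. Since $A_j=\sum_{i<j}\tau^{-2(j-i)}M_i$, every vector $v$ satisfies

$$|v'E(\mathbf xZ)|\le(v'M_kv)^{1/2}\|Z\|\le\tau^{j-k}\{v'(I+A_j)v\}^{1/2}\|Z\|.$$

Take $v=(I+A_j)^{-1}E(\mathbf xZ)$, and argue in the same way with $M_0=bb'$. This gives

$$|E(\mathbf xZ)|_j\le\tau^{j-k}\|Z\|,\qquad|b|_j\le\tau^j.\tag{A.6.2}$$

Now let $\beta$ be compatible with $b$, and rescale its link so that $m=1/r$ and $L=r$. Put

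$$\psi=\xi+\eta,\quad\chi=\xi-\eta,\quad\bar\chi_j=E(\chi\mid\mathcal G_j),\quad w_j=\beta_{ls}+E(\mathbf x\bar\chi_j),\quad D_j=\|\psi\|_{\mathcal G_j}.$$

By Lemma A.1, $D_0\le R$, $|\beta_{ls}|\le\|\eta\|\le R$ and $\|\chi\|_{\mathcal G_j}\le\rho D_j$, where $\rho=1-2/R$. Lemma A.2 and (A.6.1) then give

$$D_{j+1}\le\rho D_j+2|w_j|_{j+1},\qquad|\beta|_{j+1}\le\rho D_j+|w_j|_{j+1}.\tag{A.6.3}$$

Let $\lambda=1-1/R$, and suppose inductively that $D_k\le R\lambda^k$ for $k\le j$. We have $\bar\chi_0=0$, and for $1\le k\le j$,

$$\|\bar\chi_k-\bar\chi_{k-1}\|\le\|\chi\|_{\mathcal G_{k-1}}\le\rho D_{k-1}\le R\lambda^k.$$

Apply (A.6.2) to $\beta_{ls}$ and to each of these increments. Since $\tau\le\lambda/2$,

$$|w_j|_{j+1}\le R\sum_{k=0}^j\tau^{j+1-k}\lambda^k\le2\tau R\lambda^j.$$

Because $\rho+4\tau=\lambda$, (A.6.3) shows that both $D_{j+1}$ and $|\beta|_{j+1}$ are at most $R\lambda^{j+1}$. This completes the induction.

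The eigenvalues of $A_N$ on the orthogonal complement of $S$ are at most 1. Hence

$$\sin\theta(\beta,S)\le\sqrt2\,|\beta|_N\le\sqrt2\,Re^{-N/R}.\qquad\square$$

**A.7. Proof of Theorem 5.2.** *The design.* Write $B=2^k$, and let $\mathbb F=\{0,1\}^k$ carry the inner product $c\cdot i$ modulo 2. Consider the tree of words of length at most $N$ over the alphabet $\mathbb F\setminus\{0\}$. Attach a coordinate vector $e_u$ to each word $u$, and add one further coordinate vector $e_*$.

We form $n=NB+1$ groups of vectors. For $1\le j\le N$ and $i\in\mathbb F$, group $(j,i)$ consists of

$$v_{u,i}=\frac1{\sqrt{2B}}\Big(e_u+\sum_{c\ne0}(-1)^{c\cdot i}e_{uc}\Big),\qquad u\text{ of length }j-1.$$

The last group consists of the vectors $e_u/\sqrt2$, where $u$ is the root or a leaf. Within a group, the vectors are orthogonal and have squared length $1/2$. By orthogonality of characters,

$$\sum_iv_{u,i}v_{u,i}'=\frac12\Big(e_ue_u'+\sum_{c\ne0}e_{uc}e_{uc}'\Big).$$

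So the sum of $vv'$ over all groups is the identity on the tree coordinates.

Assign to the groups the $n$ points $\mu_1,\ldots,\mu_n$ of a grid symmetric about zero, with spacing $h=\sqrt{12/(n^2-1)}$. Choose a group $\iota$ uniformly, take independent symmetric signs $\zeta_v$, and set

$$\mathbf x=\mu_\iota e_*+\mathbf t,\qquad\mathbf t=\sqrt n\sum_{v\in\text{group }\iota}\zeta_vv.$$

This design is standardized. We have $E\{\exp(w'\mathbf t)\mid\iota\}\le\exp(n|w|^2/4)$ for $w\perp e_*$, and $|\mu_\iota|\le\sqrt3$. Since $n\ge3$, Hoeffding's lemma shows that $\mathbf x$ is $\sqrt n$-subgaussian.

*The indices.* Fix a leaf $\omega=c_1\cdots c_N$, and let $u_j=c_1\cdots c_j$, with $u_0$ the root. With $z=\cosh\phi$, put

$$f_j=\frac{\cosh\{(N+\frac12-j)\phi\}}{\cosh\{(N+\frac12)\phi\}},\qquad f=\sum_{j=0}^Nf_je_{u_j},\qquad\beta_\omega=e_*+\sigma f,\qquad\sigma=\frac1{2n^{3/2}}.$$

Then $\rho^N\le f_j\le1$ for $0\le j\le N$. Also $f_{j-1}+f_{j+1}=2zf_j$ and $f_{N+1}=f_N$.

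In group $(j,i)$, only $v_{u_{j-1},i}$ can have a nonzero inner product with $f$, and that product is at most 1 in absolute value. The last group has two such vectors, each with inner product at most $1/\sqrt2$. Hence

$$|\sigma f'\mathbf t|\le\sigma\sqrt{2n}\le h/4.\tag{A.7.1}$$

*The links.* Give group $(j,i)$ the label $d=L$ if $c_j\cdot i=1$, and give every other group the label $d=m$. Let $\bar d=(L+m)/2$. Let $\Lambda$ be the odd function with $\Lambda(s)=\min\{s,(h/2-s)_+\}$ for $s\ge0$. The link

$$g_\omega(s)=\bar ds+\sum_{\iota=1}^n(d_\iota-\bar d)\Lambda(s-\mu_\iota)$$

has slopes in $\{m,\bar d,L\}$. By (A.7.1),

$$g_\omega(\beta_\omega'\mathbf x)=\bar d\mu_\iota+d_\iota\sigma f'\mathbf t.$$

The least squares slope is therefore $\bar de_*+\sigma Hf$, where $H$ is the sum of $d\,vv'$ over all vectors $v$, each with the label of its group.

When $c_j\cdot i=1$, we have $v_{u_{j-1},i}'f=(f_{j-1}-f_j)/\sqrt{2B}$. The sum of $(-1)^{c\cdot i}$ over these $i$ equals $B/2$ for $c=0$, equals $-B/2$ for $c=c_j$, and vanishes otherwise. It follows that

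$$Hf=mf+\frac{L-m}4\sum_{j=1}^N(f_{j-1}-f_j)(e_{u_{j-1}}-e_{u_j}).$$

For $1\le j\le N$, the coefficient of $e_{u_j}$ is

$$mf_j+\frac{L-m}4(2f_j-f_{j-1}-f_{j+1})=f_j\Big\{m-\frac{L-m}2(z-1)\Big\}=0.$$

The coefficient at the root does not depend on $\omega$. All $(B-1)^N$ models thus share the same nonzero least squares slope. Let $b$ be its direction. Normalizing $\beta_\omega$ multiplies $m$ and $L$ by a common factor, so each $\beta_\omega/|\beta_\omega|$ is compatible with $b$.

*Counting.* Let $\Pi$ be the projection on the leaf coordinates, so that $\Pi\beta_\omega=\sigma f_Ne_\omega$. If $\dim S\le(B-1)^N/2$, then

$$\sum_\omega\operatorname{dist}(e_\omega,\Pi S)^2=(B-1)^N-\dim\Pi S\ge\tfrac12(B-1)^N.$$

So $\operatorname{dist}(\beta_\omega,S)\ge\sigma f_N/\sqrt2$ for some $\omega$. Since $|\beta_\omega|^2\le1+\sigma^2(N+1)\le2$, the sine of the angle is at least $\sigma f_N/2\ge\rho^N/(4n^{3/2})$. □

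**A.8. Proof of Corollary 5.1.** Put $\ell=\log(1/\varepsilon)\ge\log2$. The assumptions give $2\ell\le e^{\ell/8}$. The convex function $e^{\ell/8}-2\ell$ is negative at $\log2$ and at 32, so $\ell>32$. Hence $r\ell>64$ and $r<K/32$.

For the upper bound, $R\le3r/2$ gives $48K^2R^2\le K^4$ and $\sqrt2R\le K\le e^{\ell/8}$. The exponent in (5.1) is then at most $27r\ell/16+1\le2r\ell$. Thus $\log d\le8r\ell\log K$.

For the lower bound, take $N=\lfloor r\ell/5\rfloor$, so that $N\ge12$ and $N\ge r\ell/6$. Take a power of two $B\in[2K,4K)$. Then $n\le4K^2/5+1\le K^2$, so the design of Theorem 5.2 is $K$-subgaussian. The function $r\log\{(r+1)/(r-1)\}$ is decreasing, so $\log(1/\rho)\le(2\log3)/r<2.2/r$. Therefore

$$\frac{\rho^N}{4n^{3/2}}\ge\frac{\varepsilon^{0.44}\,\varepsilon^{3/8}}4>\varepsilon.$$

Theorem 5.2 now gives $d>(B-1)^N/2\ge K^N$, and so $\log d\ge(r\ell\log K)/6$. □

## REFERENCES

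BALABDAOUI, F., DUROT, C. and JANKOWSKI, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli* **25** 3276–3310.

BALABDAOUI, F. and GROENEBOOM, P. (2020). Profile least squares estimators in the monotone single index model. arXiv:2001.05454.

BALABDAOUI, F., GROENEBOOM, P. and HENDRICKX, K. (2019). Score estimation in the monotone single-index model. *Scand. J. Statist.* **46** 517–544.

BRILLINGER, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann* 97–114. Wadsworth.

CHOW, C. K. (1961). On the characterization of threshold functions. In *Proc. Symposium on Switching Circuit Theory and Logical Design* 34–38.

DRORI, Y. and TAYLOR, A. (2022). On the oracle complexity of smooth strongly convex minimization. *J. Complexity* **68** 101590.

DUAN, N. and LI, K. C. (1991). A bias bound for least squares linear regression. *Statist. Sinica* **1** 127–136.

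EL ALAOUI, A. and MONTANARI, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* **68** 7423–7426.

EYRE, D. J. and MILTON, G. W. (1999). A fast numerical scheme for computing the response of composites using grid refinement. *Eur. Phys. J. Appl. Phys.* **6** 41–47.

GISELSSON, P. and BOYD, S. (2017). Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control* **62** 532–544.

GREENBAUM, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* **33** 181–194.

HALL, P. and LI, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21** 867–889.

HU, L., TIAN, K. and YANG, C. (2024). Omnipredicting single-index models with multi-index models. arXiv:2411.13083.

KAKADE, S. M., KALAI, A. T., KANADE, V. and SHAMIR, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *Advances in Neural Information Processing Systems* **24**.

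KALAI, A. T. and SASTRY, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. In *Proc. 22nd Conference on Learning Theory*.

LI, K. C. (1997). Nonlinear confounding in high-dimensional regression. *Ann. Statist.* **25** 577–612.

LI, K. C. and DUAN, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17** 1009–1052.

LIONS, P.-L. and MERCIER, B. (1979). Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **16** 964–979.

NESTEROV, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer, Boston.

RUSSO, D. and ZOU, J. (2016). Controlling bias in adaptive data analysis using information theory. In *Proc. 19th International Conference on Artificial Intelligence and Statistics* 1232–1240.

STEINBERGER, L. and LEEB, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24** 565–591.
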